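\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{KM}{Krasnosel'ski\u{\i}--Mann theorem}

\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ii}{^{(i)}}
\newcommand{\ih}{^{(i+\frac12)}}
\newcommand{\ip}{^{(i+1)}}

\title{\textbf{Proximal Splitting at the Critical Stepsizes:\\
A Short Convergence Proof, with a Correction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
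Proximal splitting algorithms are often run with the largest stepsizes and
relaxation parameters that the theory permits. The central result of the survey by
Condat, Kitahara, Contreras, and Hirabayashi is that, when the smooth term is
quadratic or absent, the relaxation parameters may range over $[0,2]$, even at the
critical stepsizes where the underlying metric degenerates. We give a short proof.
It combines the Krasnosel'ski\u{\i}--Mann theorem with a single monotonicity
inequality, which replaces the analysis of weak cluster points in earlier proofs.
The points computed before the relaxation step converge weakly under the original
hypotheses. So do the relaxed points, unless a stepsize is critical and the
relaxation parameters accumulate at $2$. In that remaining case the published
statements are false, as we show by two examples.
\end{abstract}

\tableofcontents

\section{Introduction}

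Splitting algorithms minimize a sum of convex functions by treating one term at a
time. Many of them become proximal point algorithms once the primal and dual
variables are stacked into one variable $z$, as He and Yuan~\cite{HY} noticed for
the Chambolle--Pock algorithm~\cite{CP}. An iteration then reads
\begin{equation}\label{eq:intro}
P(z\ii-z\ih)\in Mz\ih,\qquad z\ip=z\ii+\rho\ii(z\ih-z\ii),
\end{equation}
where $M$ is monotone, the linear operator $P$ depends on the stepsizes, and the
relaxation parameters satisfy
\begin{equation}\label{eq:rho}
\rho\ii\in[0,2]\ \text{ for all }i,\qquad
\sum_{i\in\mathbb N}\rho\ii(2-\rho\ii)=+\infty.
\end{equation}
We call the $z\ih$ the \emph{half-iterates} and the $z\ii$ the \emph{relaxed
iterates}. For small stepsizes, $P$ defines an equivalent norm and convergence is
classical. At the \emph{critical} stepsizes, $P$ is positive but not invertible,
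and estimates in the metric $P$ no longer control the iterates.

Condat, Kitahara, Contreras, and Hirabayashi~\cite{CKCH} state that
\eqref{eq:rho} still guarantees weak convergence at the critical stepsizes. Their
result has two basic forms: Theorem~3.6, on the forward-backward algorithm with an
affine forward operator, and Theorem~6.2, on the Generalized Chambolle--Pock
algorithm. From these they deduce the enlarged relaxation range for quadratic smooth
terms that their paper highlights (Theorems~3.8, 4.3, and~7.2). Both proofs lift
the problem to a larger space, following O'Connor and Vandenberghe~\cite{OV}, and
invoke the weak convergence of the Douglas--Rachford algorithm. The difficulty
lies in that last result. Convergence of an auxiliary sequence was proved by Lions
and Mercier~\cite{LM} in 1979, but convergence of the solution estimates had to
wait for Svaiter~\cite{Sv1} in 2011. Other proofs are given
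in~\cite{BM,Sv2} and~\cite[Theorem~6.2]{Com}.

The simplest treatment of \eqref{eq:intro} that we know is due to Bredies,
Chenchene, Lorenz, and Naldi~\cite[Theorem~2.9, Corollary~2.10]{BCLN}, and it is
the work closest to ours. It needs no lifting. After redoing the
Krasnosel'ski\u{\i}--Mann estimates in the seminorm of $P$, it bounds the
half-iterates by a Lipschitz estimate and extracts weak cluster points. It shows
that these are solutions because a maximally monotone operator has a weak-strong
sequentially closed graph, and that they coincide by an adaptation of Opial's
argument. To apply it, one checks that the primal-dual operator $M$ is maximal.
When $P$ has closed range, the same paper also reduces \eqref{eq:intro} to an
ordinary fixed-point iteration~\cite[Theorems~2.13 and~2.14]{BCLN}. Related
reductions are studied in~\cite{BR,XZ,LRS,Alc}. The most recent one~\cite{Alc},
which covers nonmonotone problems, also reaches the half-iterates through
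boundedness, demiclosedness, and uniqueness of the cluster point.

We keep the reduction, for which a closed range is unnecessary, and
\emph{replace the whole cluster point analysis by one inequality}. We compare
$z\ih$ with the solution of a slightly perturbed inclusion, and monotonicity gives
the limit of $\langle z\ih,e\rangle$ for each vector $e$. Perturbing in an
arbitrary direction and letting the perturbation vanish is the classical device of
Minty and Browder~\cite{Min,Bro}. Our contribution is to use it on $(M+P)^{-1}$
to prove that a weak limit exists, whereas it normally serves to identify a limit
that has already been extracted.

The statements of~\cite{CKCH} need one correction. For each of the five theorems
cited above, we establish the following.
\begin{itemize}
\item The half-iterates converge weakly to a solution under the hypotheses
of~\cite{CKCH}, in arbitrary real Hilbert spaces.
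\item The relaxed iterates converge weakly to the same solution if
$\limsup_i\rho\ii<2$, or if no stepsize is critical.
\item In the remaining case, the claim that the relaxed iterates converge is false
in general, already in finite dimension.
\end{itemize}
In particular, every constant $\rho\in(0,2)$ is covered, and the practical
recommendations of~\cite{CKCH} are unaffected.

Section~\ref{sec:notions} lists the textbook facts that we use.
Section~\ref{sec:ppa} contains the entire convergence argument.
Sections~\ref{sec:fb}--\ref{sec:cv} apply it to each algorithm, which only takes
a formula for $(M+P)^{-1}$ and a check that $P$ is positive. The counterexamples
are in Sections~\ref{sec:cex1} and~\ref{sec:cex2}.

\section{A Brief Reminder on Monotone Operators}\label{sec:notions}

Calligraphic letters denote real Hilbert spaces, and all linear operators are
bounded. The arrows $\wto$ and $\to$ denote weak and strong convergence. If
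$a\ii\wto a$ and $b\ii\to b$, then $\langle a\ii,b\ii\rangle\to\langle a,b\rangle$.
A linear operator $P$ is \textbf{positive} if it is self-adjoint and
$\langle z,Pz\rangle\ge0$ for all $z$. It then has a positive square root
$\sqrt P$. It is \textbf{strongly positive} if $P-a\Id$ is positive for some
$a>0$, and it then has a bounded inverse.

A set-valued operator $M$ is \textbf{monotone} if $\langle z-z',p-p'\rangle\ge0$
whenever $p\in Mz$ and $p'\in Mz'$. If $M$ is maximally monotone, its resolvent
$J_M=(M+\Id)^{-1}$ is single-valued, defined everywhere, and continuous. We write
$\Gamma_0(\X)$ for the proper, convex, lower semicontinuous functions on $\X$.
For $f\in\Gamma_0(\X)$, the subdifferential $\partial f$ is monotone, and
$\prox_f=J_{\partial f}$ has the same three properties. The conjugate $f^*$
belongs to $\Gamma_0(\X)$ and satisfies the Fenchel--Young inequality
$f(x)+f^*(u)\ge\langle x,u\rangle$. Equality holds if and only if
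$u\in\partial f(x)$, or equivalently $x\in\partial f^*(u)$. See~\cite{BC} for
these facts.

A map $T:\Z\to\Z$ is \textbf{firmly nonexpansive} if, for all $s,s'\in\Z$,
\begin{equation}\label{eq:fne}
\big\langle Ts-Ts',\,(s-Ts)-(s'-Ts')\big\rangle\ge0.
\end{equation}
We quote only one convergence result~\cite[Corollary~5.17]{BC}.

\begin{KM}
Suppose that $T:\Z\to\Z$ is firmly nonexpansive and has a fixed point, and that
\eqref{eq:rho} holds. If $s\ip=s\ii+\rho\ii(Ts\ii-s\ii)$ for all $i$, then
$s\ii-Ts\ii\to0$ and $s\ii$ converges weakly to a fixed point of $T$.
\end{KM}

This theorem is also the starting point of~\cite{CKCH}, and it leaves the
difficulty untouched: for the Douglas--Rachford algorithm, it only gives the weak
limit of the auxiliary sequence of Lions and Mercier.

\section{The Proximal Point Algorithm}\label{sec:ppa}

We are given a monotone operator $M:\Z\to2^{\Z}$ for which the inclusion
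\begin{equation}\label{eq:zero}
0\in Mz
\end{equation}
has a solution, and a positive operator $P$ on $\Z$. We assume that
\begin{equation}\label{eq:S}
S=(M+P)^{-1}\ \text{ is single-valued, defined on all of $\Z$, and continuous.}
\end{equation}
Thus $w=Sp$ if and only if $p-Pw\in Mw$, and $z$ solves \eqref{eq:zero} if and
only if $z=SPz$. In the applications, $S$ will be an explicit composition of
resolvents and affine maps. The explicit form of \eqref{eq:intro}, started at any
$z^{(0)}\in\Z$, is:
\begin{align}
&\textbf{Proximal point iteration for \eqref{eq:zero}}\text{: for }i=0,1,\ldots,\notag\\
&\left\lfloor\begin{array}{l}
z\ih=SPz\ii\\
z\ip=z\ii+\rho\ii(z\ih-z\ii).
\end{array}\right.\label{eq:ppa}
\end{align}

\begin{theorem}[proximal point algorithm \eqref{eq:ppa}]\label{thm:main}
Under \eqref{eq:rho} and \eqref{eq:S}, there is a solution $z^\star$ of
\eqref{eq:zero} such that:
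\begin{enumerate}
\item[\textup{(i)}] $Pz\ii\wto Pz^\star$ and $P(z\ii-z\ih)\to0$;
\item[\textup{(ii)}] $z\ih\wto z^\star$;
\item[\textup{(iii)}] $z\ii\wto z^\star$, if $P$ is strongly positive or if
$\limsup_i\rho\ii<2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $D=\sqrt P$ and $T=DSD$. For every $s\in\Z$, the point $w=SDs$ satisfies
\begin{equation}\label{eq:graph}
Dw=Ts\qquad\text{and}\qquad D(s-Ts)\in Mw.
\end{equation}
The monotonicity of $M$ at two such points is exactly \eqref{eq:fne}. If $z$
solves \eqref{eq:zero}, then $Dz$ is a fixed point of $T$. The points
$s\ii=Dz\ii$ satisfy $Ts\ii=Dz\ih$ and $s\ip=s\ii+\rho\ii(Ts\ii-s\ii)$, so the
Krasnosel'ski\u{\i}--Mann theorem gives
\[
s\ii\wto s^\star=Ts^\star\qquad\text{and}\qquad s\ii-Ts\ii\to0 .
\]
Define $z^\star=SDs^\star$. By \eqref{eq:graph}, $Dz^\star=s^\star$ and
$0\in Mz^\star$. Applying $D$ to the two limits proves~(i).

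(ii) Fix $e\in\Z$ and $t>0$, and put $w_t=S(Pz^\star+te)$. Then
\[
te+P(z^\star-w_t)\in Mw_t\qquad\text{and}\qquad P(z\ii-z\ih)\in Mz\ih .
\]
Since $M$ is monotone and $P=D^2$,
\begin{equation}\label{eq:key}
t\,\langle z\ih-w_t,\,e\rangle\ \le\
\big\langle Ts\ii-Dw_t,\ (s\ii-Ts\ii)-(s^\star-Dw_t)\big\rangle .
\end{equation}
On the right, the first factor converges weakly to $s^\star-Dw_t$, and the second
converges strongly to its opposite. The right side therefore tends to
$-\|s^\star-Dw_t\|^2\le0$, and so
\[
\limsup_i\,\langle z\ih,e\rangle\le\langle w_t,e\rangle .
\]
As $t\to0$, we have $w_t\to SPz^\star=z^\star$. Hence
$\limsup_i\langle z\ih-z^\star,e\rangle\le0$. This holds for both $e$ and $-e$,
which proves~(ii).

(iii) If $P$ is strongly positive, apply $P^{-1}$ in (i). Suppose now that
$\limsup_i\rho\ii<2$. Fix $e\in\Z$ and put
\[
a_i=|\langle z\ii-z^\star,e\rangle|,\qquad
b_i=|\langle z\ih-z^\star,e\rangle|,\qquad
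\lambda_i=\min(\rho\ii,2-\rho\ii)\in[0,1].
\]
Since $|1-\rho\ii|=1-\lambda_i$, the relaxation step gives
$a_{i+1}\le(1-\lambda_i)a_i+\rho\ii b_i$. For large $i$, $\rho\ii$ is at most a
constant times $\lambda_i$, and $b_i\to0$ by (ii). So, for each $\varepsilon>0$
and all large $i$,
\[
a_{i+1}-\varepsilon\le(1-\lambda_i)(a_i-\varepsilon).
\]
As $\sum_i\lambda_i\ge\frac12\sum_i\rho\ii(2-\rho\ii)=+\infty$, iterating this
bound yields $\limsup_i a_i\le\varepsilon$. Thus $a_i\to0$.
\end{proof}

Up to the choice of a factorization of $P$, the map $T$ in (i) is the reduced
operator of~\cite[Theorem~2.13]{BCLN}. Part (iii) is a standard argument on real
sequences. The new step is (ii). It works because the perturbation creates the only
term of \eqref{eq:key} in which $z\ih$ appears without the factor $D$. That term is
the quantity we want, and (i) gives the limit of all the others.

In particular, we never have to bound the half-iterates, extract subsequences from
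them, or compare their cluster points. Weak compactness and Opial's argument
remain only inside the textbook theorem. The maximality of $M$ is neither checked
nor used (it is in fact a consequence of \eqref{eq:S}), so no sum theorem is needed
below. Compared with~\cite[Corollary~2.10]{BCLN}, we also assume less:
$S$ need not be Lipschitz continuous, and (iii) does not require
$\inf_i\rho\ii>0$. The range of $P$ may fail to be closed, which does happen at the
critical stepsizes~\cite[Section~6.2.1]{BMSW}.

\section{The Forward-Backward Algorithm}\label{sec:fb}

Consider a maximally monotone operator $A$ on $\Z$, a positive operator $Q$ on
$\Z$, and $c\in\Z$, such that
\begin{equation}\label{eq:fbpb}
0\in Az+Qz+c
\end{equation}
has a solution. With $A=\partial f$, this is the minimization of $f$ plus a convex
quadratic function. Given $\gamma>0$ and $z^{(0)}\in\Z$, the algorithm is:
\begin{align}
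&\textbf{Forward-backward iteration for \eqref{eq:fbpb}}\text{: for }i=0,1,\ldots,\notag\\
&\left\lfloor\begin{array}{l}
z\ih=J_{\gamma A}\big(z\ii-\gamma(Qz\ii+c)\big)\\
z\ip=z\ii+\rho\ii(z\ih-z\ii).
\end{array}\right.\label{eq:fb}
\end{align}
Here and in the next two sections, we choose $M$ and $P$ as~\cite{CKCH} does for
noncritical stepsizes. In particular, $Q$ is added to $M$ and subtracted from $P$,
so that it disappears from $M+P$. The following is the corrected form
of~\cite[Theorems~3.6 and~3.8]{CKCH}.

\begin{theorem}[forward-backward algorithm \eqref{eq:fb}]\label{thm:fb}
Assume \eqref{eq:rho} and $\gamma\|Q\|\le1$. Then $z\ih$ converges weakly to a
solution of \eqref{eq:fbpb}. If $\gamma\|Q\|<1$ or $\limsup_i\rho\ii<2$, then
$z\ii$ converges weakly to the same point.
\end{theorem}

\begin{proof}
Take $Mz=Az+Qz+c$ and $P=\frac1\gamma\Id-Q$. Then $M$ is monotone, and $P$ is
positive, strongly so if $\gamma\|Q\|<1$. Moreover,
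$Sp=J_{\gamma A}(\gamma p-\gamma c)$. Hence \eqref{eq:S} holds, \eqref{eq:fb} is
\eqref{eq:ppa}, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{The case where the relaxation parameters accumulate at 2}\label{sec:cex1}

The condition in the last sentence of Theorem~\ref{thm:fb} is absent
from~\cite{CKCH}. It cannot be omitted, even for a minimization problem in the
plane.

\begin{proposition}[unbounded relaxed iterates in \eqref{eq:fb}]\label{prop:cex1}
There is a solvable instance of \eqref{eq:fbpb} in $\mathbb R^2$, with
$A=\partial f$ and $\gamma\|Q\|=1$, and there are parameters satisfying
\eqref{eq:rho}, for which $(z\ii)_{i\in\mathbb N}$ is unbounded.
\end{proposition}

\begin{proof}
Take $Q(a,b)=(0,b)$, $c=0$, and $\gamma=1$. Let $f$ be the support function of the
closed convex set
\[
\Omega=\big\{(a,b)\in\mathbb R^2:\ b\ge\tfrac12\max(a,0)^2\big\}.
\]
Since $0\in\Omega$, we have $f\ge0=f(0)$, so the origin solves \eqref{eq:fbpb}.
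By Moreau's identity, $\prox_f=\Id-\mathrm{proj}_\Omega$. The half-iterate computed
from $(a,b)$ is therefore $(a,0)-\mathrm{proj}_\Omega(a,0)$. If $a\le0$, it is
$(0,0)$. If $0<a<1$, let $q\in(0,a)$ solve $q+\frac12q^3=a$. The projection is then
$(q,\frac12q^2)$, and the half-iterate is $(\frac12q^3,-\frac12q^2)$.

From a point of the strip $0<a<1$, a step with $\rho=1$ thus stays in the strip.
Two steps with $\rho=2$ give
\[
(a,b)\ \longmapsto\ (q^3-a,\,-b-q^2)\ \longmapsto\ (a-q^3,\,b+q^2),
\]
because $q^3<a$, and the result is again in the strip. Repeat this pair of steps,
and index the successive values by $j$. Since $\sum_jq_j^3\le a_0$, we have
$q_j\to0$, and hence $a_j\to0$. But $a_{j+1}\ge(1-q_j^2)a_j>0$, so
$\sum_jq_j^2=+\infty$. That is, $b_j\to+\infty$.

Now start at $(\frac12,0)$. For $n=1,2,\ldots$, perform pairs of steps with
$\rho=2$ until $b\ge n$, and then one step with $\rho=1$. The iterates are
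unbounded, and \eqref{eq:rho} holds because $\rho\ii=1$ infinitely often.
\end{proof}

The same example applies to~\cite[Theorems~4.3 and~7.2]{CKCH}, which contain this
iteration as the cases $L=\Id$, $\sigma=1/\tau$, and $L=0$, $g=0$, respectively.

\section{The Generalized Chambolle--Pock and the Loris--Verhoeven Algorithms}\label{sec:gcp}

To treat both algorithms at once, we consider the problem
\begin{equation}\label{eq:primal}
\minimize_{x\in\X}\ f(Kx)+g(Lx)+h(x),\qquad
h(x)=\tfrac12\langle x,Qx\rangle+\langle x,c\rangle,
\end{equation}
where $f\in\Gamma_0(\V)$, $g\in\Gamma_0(\Uu)$, the operators $K:\X\to\V$ and
$L:\X\to\Uu$ are linear, $Q$ is positive, and $c\in\X$. Its dual is
\begin{equation}\label{eq:dual}
\minimize_{(u,v)\in\Uu\times\V}\ f^*(v)+g^*(u)+h^*(-L^*u-K^*v).
\end{equation}
When $Q=0$, the last term is the constraint $L^*u+K^*v+c=0$. As in~\cite{CKCH}, we
assume that the optimality system
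\begin{equation}\label{eq:kkt}
0\in Mz=\begin{pmatrix}
\nabla h(x)+L^*u+K^*v\\ \partial g^*(u)-Lx\\ \partial f^*(v)-Kx
\end{pmatrix}
\end{equation}
has a solution $z=(x,u,v)$. By the Fenchel--Young inequality, the sum of the
objectives in \eqref{eq:primal} and \eqref{eq:dual} is nonnegative, and it vanishes
at every solution of \eqref{eq:kkt}. Such a solution therefore solves both problems.

Given $\tau,\sigma,\eta>0$ and any $z^{(0)}$, the algorithm is:
\begin{align}
&\textbf{Primal-dual iteration for \eqref{eq:primal} and \eqref{eq:dual}}\text{: for }i=0,1,\ldots,\notag\\
&\left\lfloor\begin{array}{l}
v\ih=\prox_{\eta f^*}\Big(v\ii+\eta K\big(x\ii-\tau(\nabla h(x\ii)+L^*u\ii+K^*v\ii)\big)\Big)\\
x\ih=x\ii-\tau\big(\nabla h(x\ii)+L^*u\ii+K^*v\ih\big)\\
u\ih=\prox_{\sigma g^*}\big(u\ii+\sigma L(2x\ih-x\ii)\big)\\
z\ip=z\ii+\rho\ii(z\ih-z\ii).
\end{array}\right.\label{eq:gcp}
\end{align}
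For $Q=0$, this is the Generalized Chambolle--Pock algorithm, and the next result
is the corrected form of~\cite[Theorem~6.2]{CKCH}. For $\Uu=\{0\}$, it is the
Loris--Verhoeven algorithm~\cite{LV} for $f\circ K+h$, and we obtain the corrected
form of~\cite[Theorem~4.3]{CKCH}.

\begin{theorem}[primal-dual algorithm \eqref{eq:gcp}]\label{thm:gcp}
Assume \eqref{eq:rho} and
\begin{equation}\label{eq:steps}
\tau\|Q+\sigma L^*L\|\le1,\qquad \tau\eta\|K\|^2\le1 .
\end{equation}
Then $x\ih$ converges weakly to a solution of \eqref{eq:primal},
$(u\ih,v\ih)$ converges weakly to a solution of \eqref{eq:dual}, and
\begin{equation}\label{eq:res}
\nabla h(x\ih)+L^*u\ih+K^*v\ih\to0 .
\end{equation}
If both inequalities in \eqref{eq:steps} are strict, or if $\limsup_i\rho\ii<2$,
then $x\ii$ and $(u\ii,v\ii)$ converge weakly to the same limits.
\end{theorem}

\begin{proof}
The operator $M$ in \eqref{eq:kkt} is monotone, since the terms involving $K$ and
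$L$ form a skew linear operator. Take
\[
P=\begin{pmatrix}
\frac1\tau\Id-Q&-L^*&0\\
-L&\frac1\sigma\Id&0\\
0&0&\frac1\eta\Id-\tau KK^*
\end{pmatrix}.
\]
Completing a square gives
\begin{equation}\label{eq:square}
\langle z,Pz\rangle=
\big\langle x,(\tfrac1\tau\Id-Q-\sigma L^*L)x\big\rangle
+\tfrac1\sigma\|u-\sigma Lx\|^2
+\big\langle v,(\tfrac1\eta\Id-\tau KK^*)v\big\rangle .
\end{equation}
So $P$ is positive under \eqref{eq:steps}, and strongly positive if both
inequalities are strict. The inclusion $(p_x,p_u,p_v)\in(M+P)z$ reads
\[
p_x=\tfrac1\tau x+c+K^*v,\qquad
p_u\in\partial g^*(u)+\tfrac1\sigma u-2Lx,\qquad
p_v\in\partial f^*(v)+\tfrac1\eta v-K(x+\tau K^*v).
\]
The first relation says that $x+\tau K^*v=\tau(p_x-c)$. The system thus has the
unique solution
\[
v=\prox_{\eta f^*}\big(\eta p_v+\eta\tau K(p_x-c)\big),\quad
x=\tau(p_x-c-K^*v),\quad
u=\prox_{\sigma g^*}(\sigma p_u+2\sigma Lx).
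\]
This proves \eqref{eq:S}, and substituting $p=Pz\ii$ shows that \eqref{eq:gcp} is
\eqref{eq:ppa}. Theorem~\ref{thm:main} now gives all the claims, since the left
side of \eqref{eq:res} is the first component of $P(z\ii-z\ih)$.
\end{proof}

\subsection{A linear counterexample}\label{sec:cex2}

The proviso on the relaxed iterates is also needed when $Q=0$, and even if every
$\rho\ii$ is smaller than $2$. We use the pair of functions with which~\cite{CKCH}
shows that $\rho\ii\equiv2$ fails.

\begin{proposition}[oscillating relaxed iterates in \eqref{eq:gcp}]\label{prop:cex2}
Take $\X=\Uu=\V=\mathbb R$, $K=L=\Id$, $f=h=0$, $g$ the indicator function of
$\{0\}$, and $\tau=\sigma=\eta=1$. The parameters $\rho\ii=2-\frac1{i+2}$ satisfy
\eqref{eq:rho}, but the sequence $x\ii$ generated from $z^{(0)}=(0,-1,0)$ does not
converge.
\end{proposition}

\begin{proof}
The origin solves \eqref{eq:kkt}, and $\rho\ii(2-\rho\ii)\ge\frac1{i+2}$ gives
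\eqref{eq:rho}. With $d_i=x\ii-u\ii$, the iteration yields $v\ih=0$ and
$x\ih=u\ih=d_i$. Hence
\[
d_{i+1}=(1-\rho\ii)d_i,\qquad x\ip=(1-\rho\ii)x\ii+\rho\ii d_i .
\]
Since $1-\rho\ii=-\frac{i+1}{i+2}$, we find $d_i=\frac{(-1)^i}{i+1}$ and
$x\ip/d_{i+1}=x\ii/d_i-2-\frac1{i+1}$. Therefore
\[
x\ii=\frac{(-1)^{i+1}}{i+1}\Big(2i+\sum_{j=1}^i\frac1j\Big),
\]
which has the two cluster points $2$ and $-2$.
\end{proof}

This iteration is a Douglas--Rachford iteration, and it locates the gap
in~\cite{CKCH}. Lemma~3.5 and Theorem~5.5 of that paper assert the convergence of
relaxed primal or dual variables. The results of~\cite{BC} quoted for them concern
the half-iterates and the auxiliary sequence, here $d_i$. Bredies et
al.~\cite{BCLN} avoid the problem by assuming $0<\inf_i\rho\ii\le\sup_i\rho\ii<2$
for the relaxed iterates. Divergence along the kernel of $P$ has been observed
in~\cite{ELP} for parameters larger than $2$. We have not found an earlier example
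under \eqref{eq:rho}.

\section{The Condat--V\~u Algorithm}\label{sec:cv}

We keep $g$, $h$, and $L$ as above, take $f\in\Gamma_0(\X)$, and consider the pair
of problems
\begin{equation}\label{eq:cvpb}
\minimize_{x\in\X}\ f(x)+g(Lx)+h(x),\qquad
\minimize_{u\in\Uu}\ (f+h)^*(-L^*u)+g^*(u).
\end{equation}
As before, they are solved by any zero $z=(x,u)$ of the monotone operator
\[
Mz=\big(\partial f(x)+\nabla h(x)+L^*u,\ \partial g^*(u)-Lx\big),
\]
and we assume that such a zero exists. Given $\tau,\sigma>0$ and any $z^{(0)}$, the
algorithm of Condat~\cite{Con} and V\~u~\cite{Vu} has two forms:
\begin{align}
&\textbf{Condat--V\~u iteration, form I}\text{: for }i=0,1,\ldots,\notag\\
&\left\lfloor\begin{array}{l}
x\ih=\prox_{\tau f}\big(x\ii-\tau\nabla h(x\ii)-\tau L^*u\ii\big)\\
u\ih=\prox_{\sigma g^*}\big(u\ii+\sigma L(2x\ih-x\ii)\big)\\
z\ip=z\ii+\rho\ii(z\ih-z\ii),
\end{array}\right.\label{eq:cv1}\\[2mm]
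&\textbf{Condat--V\~u iteration, form II}\text{: for }i=0,1,\ldots,\notag\\
&\left\lfloor\begin{array}{l}
u\ih=\prox_{\sigma g^*}\big(u\ii+\sigma Lx\ii\big)\\
x\ih=\prox_{\tau f}\big(x\ii-\tau\nabla h(x\ii)-\tau L^*(2u\ih-u\ii)\big)\\
z\ip=z\ii+\rho\ii(z\ih-z\ii).
\end{array}\right.\label{eq:cv2}
\end{align}

\begin{theorem}[Condat--V\~u algorithm \eqref{eq:cv1} or \eqref{eq:cv2}]\label{thm:cv}
Assume \eqref{eq:rho} and $\tau\|Q+\sigma L^*L\|\le1$. Then $(x\ih,u\ih)$ converges
weakly to a pair of solutions of \eqref{eq:cvpb}. If the inequality is strict, or if
$\limsup_i\rho\ii<2$, then $(x\ii,u\ii)$ converges weakly to the same pair.
\end{theorem}

\begin{proof}
Take
\[
P=\begin{pmatrix}\frac1\tau\Id-Q&\mp L^*\\ \mp L&\frac1\sigma\Id\end{pmatrix},
\]
with the upper sign for form~I and the lower sign for form~II. As in
\eqref{eq:square}, $P$ is positive, and strongly positive if the inequality is
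strict. The operator $M+P$ is triangular, and $S(p_x,p_u)=(x,u)$ is given by
\[
\begin{array}{lll}
\text{form I:}& x=\prox_{\tau f}(\tau p_x-\tau c),&
u=\prox_{\sigma g^*}(\sigma p_u+2\sigma Lx),\\[1mm]
\text{form II:}& u=\prox_{\sigma g^*}(\sigma p_u),&
x=\prox_{\tau f}(\tau p_x-\tau c-2\tau L^*u).
\end{array}
\]
So \eqref{eq:S} holds, the choice $p=Pz\ii$ gives \eqref{eq:cv1} or
\eqref{eq:cv2}, and Theorem~\ref{thm:main} applies.
\end{proof}

This is the corrected form of~\cite[Theorem~7.2]{CKCH}, without its additional
hypothesis $\tau\sigma\|L\|^2<1$. For $Q=0$, it covers the Chambolle--Pock
algorithm with $\tau\sigma\|L\|^2\le1$. If moreover $L=\Id$ and $\sigma=1/\tau$, it
covers the Douglas--Rachford algorithm. The proof of convergence to a zero of $M$
is unchanged when $\partial f$ and $\partial g^*$ are replaced by arbitrary
maximally monotone operators. Svaiter's theorem, on which the proofs
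in~\cite{CKCH} rest, is thus a consequence of Theorem~\ref{thm:main}.

\section{Conclusion}

At the critical stepsizes, the Krasnosel'ski\u{\i}--Mann theorem controls the
iterates only through $\sqrt P$. Inequality \eqref{eq:key} recovers the weak limit
of the half-iterates from this information, using only the monotonicity of $M$ and
the continuity of $(M+P)^{-1}$. The relaxed iterates follow when the relaxation
parameters stay away from $2$. If the parameters may approach $2$, the half-iterate
should be returned as the estimate of the solution.

\end{document}
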